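\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\pw}{\overset{\mathrm{PW}}{\rightarrow}}
\newcommand{\npw}{\overset{\mathrm{PW}}{\nrightarrow}}
\newcommand{\gcg}{\mathcal{G}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\anc}[1]{\mathcal{A}(#1)}
\newcommand{\canc}[1]{\overline{\mathcal{A}}(#1)}
\newcommand{\inner}[2]{\langle #1, #2\rangle}

\title{Pairwise Recovery of Granger Causality Graphs\\
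via Univariate Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kinnear and Mazumdar that a
strongly causal acyclic Granger causality graph can be recovered from
pairwise causality tests. Each pair of nodes is handled through one
sequence, the cross-covariance of their univariate innovations. For an
ancestor and a descendant, this sequence begins at a strictly positive
lag. For any other pair, its generating function is the very filter
that appears in the hypothesis of the theorem. The one-way pairwise
relations are therefore the ancestor relations, and a single induction
verifies the recovery algorithm. The proof uses only part of the
original hypothesis, and that part is also necessary for the algorithm
to succeed.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Granger causality, innovations,
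pairwise testing, strongly causal graph, transitive reduction

\section{Introduction and Review}

The Granger causality graph of a multivariate time series records which
components improve the prediction of which others, given the past of
all the rest \cite{granger}; see \cite{elvira} for a recent survey.
Deciding on a single edge thus involves the whole system. It is much
cheaper to examine two components at a time, but such a test can be
misled by mediators, by common causes, and by cancellation between
paths.

A good deal is known about how prediction reflects graph structure.
Eichler's Markov properties \cite{eichler} give graphical conditions
for noncausality within a subprocess, and Materassi and Salapaka
\cite{materassi} reconstruct linear networks from the sparsity of
multivariate predictors. Recovery from pairs needs, in addition, a
guarantee that true connections stay visible once every other component
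is discarded.

The recovery theorem that concerns us is due to Kinnear and Mazumdar
\cite[Theorem 2]{km}. It applies to acyclic graphs that are
\emph{strongly causal}, meaning that directed paths are determined by
their endpoints, under a two-sidedness assumption on certain filters
$T_{ij}(z)$. Their argument passes through seven propositions and nine
lemmas. These include a recursive expansion over strongly connected
components, an analysis of confounders and of the lags occupied by a
filter, and three inductions for the algorithm. The work later appeared
in a journal \cite{km2}. Our numbering and comparisons refer to
\cite{km}; we have not examined the proofs in the supplement to
\cite{km2}, and we know of no proof by other authors.

The tools used here are classical. Pierce and Haugh \cite{pierce}
characterized bivariate causality by the cross-correlations of
univariate innovations, and Sims \cite{sims} by the one-sidedness of a
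distributed lag regression. Expanding a transfer function along paths
goes back to Wright \cite{wright} and Mason \cite{mason}; see
\cite{reiter} for vector autoregressions. Passing from the ancestor
relation to the edges is an instance of transitive reduction
\cite{aho}. We prove what we need of each of these, and take for
granted only the Wold decomposition and basic Fourier analysis.

Our contribution is to reduce the theorem to two short computations
with innovations. After recalling the Pierce--Haugh criterion in
Section \ref{sec:pairwise}, we treat an ancestor and its descendant in
Section \ref{sec:scg}, settling both directions of causality at once.
Section \ref{sec:unrelated} treats all remaining pairs by identifying
$T_{ij}$. The theorem follows in Section \ref{sec:recovery}, under a
weaker hypothesis and with a converse. Apart from one corollary, the
proofs are collected in the appendix.

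\section{Innovations and Graph Topology}

\subsection{Formal Setting}
\label{sec:setting}

We work in $L_2(\Omega)$ with $\inner{a}{b} = \mathbb{E}[ab]$. The
backward shift is $z^{-1}$, and $[n] = \{1, \ldots, n\}$. The following
standing assumptions are those of \cite{km}.

\begin{definition}[Basic Setup]
The process $x(t)$, $t \in \mathbb{Z}$, is $n$-dimensional, centred and
wide-sense stationary, with absolutely summable covariances. Its Wold
decomposition has no deterministic part and can be inverted:
\begin{equation}
  \label{eq:model}
  x(t) = \A(z)v(t) = \B(z)x(t) + v(t), \qquad
  \A(z) = \sum_{m \ge 0} \B(z)^m .
\end{equation}
Here $\A(z) = I + \sum_{\tau \ge 1} A(\tau)z^{-\tau}$ and
$\B(z) = \sum_{\tau \ge 1} B(\tau)z^{-\tau}$, and each series
$\B_{ij}(z)x_j(t)$ converges in mean square. The variables $v_k(t)$,
for $k \in [n]$ and $t \in \mathbb{Z}$, are mutually orthogonal, with
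variances $\sigma_k^2 > 0$.
\end{definition}

Let $\HH_t$ be the closed span of all $x_k(s)$ with $s \le t$. The
spaces $\HH_t^{(j)}$ and $\HH_t^{(-j)}$ are defined in the same way
using only $k = j$ and only $k \ne j$, respectively.

Filters obey the usual rule: applying a causal filter $F$ to
$y(t) = \sum_k C_k(z)v_k(t)$ multiplies each $C_k$ by $F$, and the
result lies in the closed span of $y(t), y(t-1), \ldots$ A causal
filter that is bounded on the unit circle may be applied to any such
$y$.\footnote{The Fej\'er means $F_N$ of $F$ are polynomials in
$z^{-1}$ converging boundedly and almost everywhere to $F$, so
$F_N C_k \to F C_k$ in $L_2$ by dominated convergence.} Each $\A_{ij}$
is bounded, because summable covariances make the spectral density
$\sum_k \sigma_k^2 |\A_{ik}|^2$ of $x_i$ bounded.

\subsection{Granger Causality Graphs}

\begin{definition}[Causality Graph]
For $j \ne i$, component $x_j$ \emph{Granger-causes} $x_i$ if $x_i(t)$
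is strictly closer to $\HH_{t-1}$ than to $\HH_{t-1}^{(-j)}$. These
pairs $(j,i)$ are the edges of the graph $\gcg = ([n], \edges)$.
\end{definition}

The diagonal filters $\B_{ii}$ may be nonzero. As in \cite{km}, such
loops do not count as cycles and are not among the edges to be
recovered. The next fact is standard and is often taken as the
definition of $\gcg$.

\begin{lemma}
\label{lem:edges}
For $j \ne i$, we have $(j,i) \in \edges$ if and only if
$\B_{ij} \ne 0$.
\end{lemma}

\begin{definition}[Ancestors]
The set $\anc{i}$ consists of the nodes $j \ne i$ from which a directed
path leads to $i$, and $\canc{i} = \anc{i} \cup \{i\}$. Two distinct
nodes are \emph{unrelated} if neither is an ancestor of the other.
\end{definition}

\subsection{Pairwise Granger Causality}
\label{sec:pairwise}

We write $j \pw i$ if $x_j$ Granger-causes $x_i$ in the bivariate
process $(x_i, x_j)$.

\begin{definition}[Univariate Innovations]
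Let $e_i(t)$ be $x_i(t)$ minus its orthogonal projection onto
$\HH_{t-1}^{(i)}$, and put
\[
  \rho_{ij}(\tau) = \inner{e_i(t)}{e_j(t-\tau)},
  \qquad \tau \in \mathbb{Z}.
\]
\end{definition}

Since $\bigcap_t \HH_t^{(j)} \subseteq \bigcap_t \HH_t = \{0\}$, the
scalar process $x_j$ has no deterministic part. Its Wold decomposition
(see \cite{lindquist}) therefore says that
\begin{equation}
  \label{eq:basis}
  e_j(t-1),\ e_j(t-2),\ \ldots \quad
  \text{is an orthogonal basis of } \HH_{t-1}^{(j)} .
\end{equation}

\begin{proposition}[Pierce--Haugh Criterion]
\label{prop:criterion}
Let $i \ne j$. Then $j \pw i$ if and only if $\rho_{ij}(\tau) \ne 0$
for some $\tau > 0$, and $i \pw j$ if and only if
$\rho_{ij}(\tau) \ne 0$ for some $\tau < 0$.
\end{proposition}

\subsection{Strongly Causal Graphs}
\label{sec:scg}

\begin{definition}[Strongly Causal DAG \cite{km}]
The graph $\gcg$ is a \emph{strongly causal DAG} if it has no directed
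cycle and no two different directed paths share both their first and
their last node.
\end{definition}

In such a graph, whatever drives a node $j$ can reach a descendant of
$j$ only by passing through $j$. For the filters this means the
following.

\begin{proposition}[Path Factorization]
\label{prop:paths}
In a strongly causal DAG, $\A_{ik} \ne 0$ if and only if
$k \in \canc{i}$. Moreover,
\begin{equation}
  \label{eq:factor}
  \A_{ik} = \A_{ij}\,(1 - \B_{jj})\,\A_{jk}
  \qquad \text{whenever } j \in \anc{i} \text{ and } k \in \canc{j}.
\end{equation}
\end{proposition}

The factor $\A_{ij}(1 - \B_{jj})$ does not depend on $k$. Hence $x_i$
is a strictly causal filtering of $x_j$ plus a process orthogonal to
$x_j$ at all times, which is a one-sided regression in the sense of
Sims. Its first nonzero lag gives the key step.

\begin{proposition}[Ancestors]
\label{prop:ancestors}
In a strongly causal DAG, let $j \in \anc{i}$. There is a lag $d \ge 1$
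such that $\rho_{ij}(d) \ne 0$ and $\rho_{ij}(\tau) = 0$ for all
$\tau < d$. In particular, $j \pw i$ and $i \npw j$.
\end{proposition}

\begin{remark}
The conclusion $j \pw i$ is \cite[Proposition 6]{km}. The argument
given there passes from $\|a\|^2 + \inner{a}{b} = 0$ to $b = -a$,
although the equation says only that $a \perp a + b$. Our proof of
Proposition \ref{prop:ancestors} does not need that step.
\end{remark}

\subsection{Unrelated Nodes}
\label{sec:unrelated}

Following \cite{km}, let $H_i(z)$ be the strictly causal filter that
predicts $x_i$ from its own past, so that
$e_i(t) = (1 - H_i(z))x_i(t)$, and set
\[
  T_{ij}(z) = \sum_{k \in \anc{i} \cap \anc{j}} \sigma_k^2\,
  \A_{ik}(z^{-1})\big(1 - H_i(z^{-1})\big)\big(1 - H_j(z)\big)\A_{jk}(z).
\]
We call $T_{ij}$ \emph{two-sided} if both a positive and a negative
power of $z$ occur in it with nonzero coefficients.

\begin{assumption}
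\label{ass:T}
For every unrelated pair $i, j$, the filter $T_{ij}$ is constant or
two-sided.
\end{assumption}

Assumption 1 of \cite{km} makes the same demand of \emph{all} pairs,
and so implies ours. The next identity explains what is being assumed.

\begin{proposition}[Unrelated Nodes]
\label{prop:unrelated}
In a strongly causal DAG, let $i$ and $j$ be unrelated. Then
\[
  T_{ij}(z) = \sum_{\tau \in \mathbb{Z}} \rho_{ij}(\tau) z^{\tau}.
\]
In particular, $T_{ij}$ is constant or two-sided exactly when
$i \pw j$ and $j \pw i$ are both false or both true.
\end{proposition}

\subsection{Recovering $\gcg$ via Pairwise Tests}
\label{sec:recovery}

Algorithm \ref{alg} is Algorithm 1 of \cite{km}, with its bookkeeping
sets $E_k$, $D_{kr}$ and $Q$ merged into one running set $E$.

\begin{theorem}[Pairwise Recovery]
\label{thm:main}
Suppose that $\gcg$ is a strongly causal DAG and that Assumption
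\ref{ass:T} is satisfied. Given only the relation $\pw$, Algorithm
\ref{alg} terminates and returns the edge set $\edges$ of $\gcg$.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Pairwise recovery (Kinnear and Mazumdar)}
\label{alg}
$W \leftarrow \{(i,j) : i \pw j,\ j \npw i\}$\;
$S_0 \leftarrow [n]$, \quad $E \leftarrow \emptyset$, \quad
$k \leftarrow 1$\;
$P_0 \leftarrow \{j \in S_0 : (s,j) \notin W
  \text{ for all } s \in S_0\}$\;
\While{$S_{k-1} \ne \emptyset$}{
  $S_k \leftarrow S_{k-1} \setminus P_{k-1}$\;
  $P_k \leftarrow \{j \in S_k : (s,j) \notin W
    \text{ for all } s \in S_k\}$\;
  \For{$r = 1, \ldots, k$}{
    $E \leftarrow E \cup \{(i,j) \in W \cap (P_{k-r} \times P_k) :
      E \text{ has no path from } i \text{ to } j\}$\;
  }
  $k \leftarrow k + 1$\;
}
\Return{$E$}
\end{algorithm}

Because Proposition \ref{prop:unrelated} is an equivalence, a converse
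comes at little cost.

\begin{corollary}
For a strongly causal DAG, Algorithm \ref{alg} returns $\edges$ if and
only if Assumption \ref{ass:T} holds.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:main}. If the assumption fails, then
$W$ contains an unrelated pair $(i,j)$ by Proposition
\ref{prop:unrelated}. If the algorithm terminates at all, it puts $i$
in an earlier set $P_k$ than $j$, and so examines $(i,j)$. From then on
$E$ contains a path from $i$ to $j$, whereas $\edges$ does not.
\end{proof}

\begin{example}
Take unit noise variances, $x_1(t) = v_1(t)$,
$x_2(t) = x_1(t-1) + v_2(t)$, and either
\[
  x_3(t) = x_2(t-1) + v_3(t) \ \text{ (a chain)}
  \qquad \text{or} \qquad
  x_3(t) = x_1(t-2) + v_3(t) \ \text{ (a fork)}.
\]
In both systems each component is white, so $e_i = x_i$. In both, the
pairwise relations are exactly $1 \pw 2$, $1 \pw 3$ and $2 \pw 3$, and
$T_{23}(z) = z^{-1}$. The chain violates the assumption of \cite{km},
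but it has no unrelated pairs, so Theorem \ref{thm:main} covers it. The
fork violates Assumption \ref{ass:T}, and no procedure that sees only
$\pw$ can distinguish it from the chain.
\end{example}

\section{Conclusion}

The two hypotheses of the recovery theorem have separate roles. Strong
causality makes every ancestor relation appear as a one-way pairwise
relation, whatever the coefficients. The condition on $T_{ij}$ says
precisely that no other one-way relation appears. Confounders,
persistence and strongly connected components need not enter the
argument. All of this concerns exact tests, and we make no claim about
the finite-sample heuristic of \cite{km}.

\appendix

\section{Proofs}

\subsection{Preparatory Results}

\begin{proof}[Proof of Lemma \ref{lem:edges}]
The projection of $x_i(t)$ onto $\HH_{t-1}$ is
$p = \sum_k \B_{ik}(z)x_k(t)$, and $(j,i) \notin \edges$ means that
$p \in \HH_{t-1}^{(-j)}$. This certainly holds if $\B_{ij} = 0$. For
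the converse, fix $\tau \ge 1$. The variables $x_k(t-s)$ with
$k \in [n]$ and $1 \le s \le \tau$ form a basis of $\HH_{t-1}$ modulo
$\HH_{t-\tau-1}$, being a unitriangular transform of the corresponding
$v_k(t-s)$. The coefficient of $x_j(t-\tau)$ is thus a continuous
linear functional on $\HH_{t-1}$. It vanishes on $\HH_{t-1}^{(-j)}$ and
equals $B_{ij}(\tau)$ at $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
The past of $x_j$ fails to improve the prediction of $x_i(t)$ from its
own past exactly when the error $e_i(t)$ is already orthogonal to
$\HH_{t-1}^{(j)}$. By \eqref{eq:basis}, this says that
$\rho_{ij}(\tau) = 0$ for all $\tau > 0$. The second claim follows from
$\rho_{ji}(\tau) = \rho_{ij}(-\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:paths}]
Expand $\A_{ik} = \sum_m (\B^m)_{ik}$ as a formal power series in
$z^{-1}$. By Lemma \ref{lem:edges}, this is a sum over walks from $k$
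to $i$ in which each step either follows an edge or pauses at a node.
As $\gcg$ is acyclic, such a walk is a path with pauses. If
$k \notin \canc{i}$ there is none, and $\A_{ik} = 0$. Otherwise there
is exactly one path $k = a_0 \to \cdots \to a_r = i$, with $r = 0$ if
$k = i$. Summing over the number of pauses at each node gives
\[
  \A_{ik} = \frac{\prod_{m=1}^{r} \B_{a_m a_{m-1}}}
                 {\prod_{m=0}^{r} (1 - \B_{a_m a_m})},
\]
and a product of nonzero power series is nonzero. If $j \in \anc{i}$
and $k \in \canc{j}$, the path from $k$ to $i$ is the path from $k$ to
$j$ followed by the path from $j$ to $i$. So $\A_{ij}\A_{jk}$ has the
same factors as $\A_{ik}$, except that $1 - \B_{jj}$ occurs twice in
the denominator. This is \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ancestors}]
Split $x_i(t) = \sum_k \A_{ik}(z)v_k(t)$ as $\psi(t) + w(t)$, where
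$\psi$ collects the terms with $k \in \canc{j}$. Proposition
\ref{prop:paths} gives three facts. First, $w$ is orthogonal to $x_j$
at all times, since they share no $v_k$. Second, $\psi(t) \ne 0$, since
$\A_{ij} \ne 0$. Third, by \eqref{eq:factor} and because $\A_{ij}$ has
no constant term,
\[
  \psi(t) = \A_{ij}(z)\big(1 - \B_{jj}(z)\big)x_j(t)
  \in \HH_{t-1}^{(j)} .
\]
Expanding $\psi(t)$ in the basis \eqref{eq:basis}, we obtain $d \ge 1$
and coefficients $g(\tau)$, independent of $t$ by stationarity, such
that
\[
  x_i(t) = \sum_{\tau \ge d} g(\tau)e_j(t-\tau) + w(t),
  \qquad g(d) \ne 0 .
\]
Now let $\tau \le d$. This formula shows that $e_j(t-\tau)$ is
orthogonal to $x_i(s)$ for all $s < t$, and hence to $x_i(t) - e_i(t)$.
Therefore
\[
  \rho_{ij}(\tau) = \inner{x_i(t)}{e_j(t-\tau)} =
  \begin{cases}
    0, & \tau < d,\\
    g(d)\,\|e_j(t)\|^2 \ne 0, & \tau = d.
  \end{cases}
\]
Proposition \ref{prop:criterion} gives $j \pw i$ and $i \npw j$.
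\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unrelated}]
Write $(1 - H_i(z))\A_{ik}(z) = \sum_s c_{ik}(s)z^{-s}$, with
$c_{ik}(s) = 0$ for $s < 0$. By Proposition \ref{prop:paths},
$e_i(t) = \sum_{k \in \canc{i}} \sum_s c_{ik}(s)v_k(t-s)$, and likewise
for $e_j$. Since $i$ and $j$ are unrelated,
$\canc{i} \cap \canc{j} = \anc{i} \cap \anc{j}$. Orthogonality of the
$v_k(t)$ then gives
\[
  \rho_{ij}(\tau) = \sum_{k \in \anc{i} \cap \anc{j}} \sigma_k^2
  \sum_s c_{ik}(s+\tau)\,c_{jk}(s),
\]
which is the coefficient of $z^\tau$ in $T_{ij}(z)$. The last claim
follows from Proposition \ref{prop:criterion}.
\end{proof}

\subsection{The Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $i \in \anc{j}$, then $(i,j) \in W$ and $(j,i) \notin W$ by
Proposition \ref{prop:ancestors}. No unrelated pair belongs to $W$, by
Proposition \ref{prop:unrelated} and Assumption \ref{ass:T}. Hence
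\[
  W = \{(i,j) : i \in \anc{j}\}.
\]
This relation is acyclic, so $P_k$ is nonempty whenever $S_k$ is. The
algorithm therefore terminates, and each node $j$ lies in exactly one
set $P_{\ell(j)}$. If $(i,j) \in W$, the definition of $P_k$ forces
$\ell(i) < \ell(j)$. Thus each pair in $W$ is examined exactly once, in
order of increasing $\ell(j)$ and then of decreasing $\ell(i)$.

We show by induction along this order that a pair is added to $E$ if
and only if it is an edge. When $(i,j)$ is examined, the induction
hypothesis says that $E$ consists of the edges examined earlier.
Consider the unique path from $i$ to $j$ in $\gcg$.
\begin{itemize}
\item If it is the single edge $(i,j)$, then $E$ does not yet contain a
  path from $i$ to $j$, and the pair is added.
\item If it is longer, then $(i,j) \notin \edges$. Each edge $(a,b)$ of
  the path has either $\ell(b) < \ell(j)$, or $b = j$ and
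  $\ell(a) > \ell(i)$. The whole path is therefore already in $E$, and
  the pair is not added.
\end{itemize}
Since $\edges \subseteq W$, the output is $\edges$.
\end{proof}

\end{document}
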